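# The Accuracy–Cost Frontier of Regression Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

How much inference cost can routing save when the experts and the gate are both chosen as well as possible? We answer this for targets in the Barron variation ball, which consists of arbitrarily large ensembles of ridge units. With $K$ ReLU experts of average width $q$ in dimension $d\ge2$, and any gate with convex cells, the optimal worst-case MSE is $K^{-4/d}q^{-1-3/d}$. This holds up to powers of $\log(Kq)$, uniformly in $d$. A library of $K$ experts is therefore worth one model that is $K^{4/(d+3)}$ times wider. The lower bound extends to every expert architecture of the same pseudo-dimension. Selecting several experts per input does not improve the exponents: every system that reads experts in the order of affine scores obeys the same law, including top-$s$ mixtures and adaptive cascades. A global sum of oblique trees does improve them. At equal storage and accuracy, it evaluates about $q^{1-1/d}$ units where a router needs $q$. All results hold for step activations and ReLU powers, with the corresponding exponents.

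## 1. Introduction

A routed predictor stores many experts and runs few of them. Its value depends on the rate at which stored parameters can replace evaluated ones.

Chauhan (2026) measures this tradeoff on tabular regression. A one-query gate is cheaper than a global ensemble, but a retrained boosting model is cheaper and more accurate than the gate. The accompanying theorem identifies a failure of one greedy gate learner. That study leaves open whether better gates, specialized experts, or sequential queries would change the comparison. Answering this requires optimizing over all three.

We carry out that optimization for a standard model of an expensive ensemble: a combination of ridge units with bounded total weight. For Lipschitz or Hölder targets, dividing the domain among experts loses nothing, because each part of the target's description concerns one location. A ridge unit changes behavior along a whole hyperplane. Many experts must therefore store information about the same unit, and the question is how much of this duplication a good router can avoid.

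We obtain three results.

1. **A routing law.** Theorem 1 gives matching upper and lower bounds in library size, serving width, and dimension. A uniform grid attains the optimal exponents.
2. **No gain in exponent from selecting several experts.** Theorem 3 extends the law to top-$s$ routing and score-ordered cascades, with arbitrary experts and an arbitrary rule for combining them.
3. **A better global alternative.** Theorem 4 matches the worst-case accuracy and storage of each routed operating point with a forest of polynomially smaller serving cost.

The main tool is a random target that is hard to approximate on every sufficiently large cell, whatever its shape. To our knowledge, matching rates on this class were previously known only for a single unrouted network.

## 2. Targets, routers, and serving cost

Let $X$ be uniform on $\Omega=[-1/2,1/2]^d$, with $d\ge2$. Write $|E|$ for the volume of a set and $\|\cdot\|$ for the $L^2(\Omega)$ norm. If $f$ is the regression function, the excess squared risk of $g$ is $\|f-g\|^2$, which we call its MSE.

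Fix an integer $k\ge0$. Put $\sigma(u)=u^k$ for $u>0$ and $\sigma(u)=0$ otherwise, so that $k=0$ gives steps and $k=1$ gives ReLU. The target class $\mathcal B$ consists of the functions

$$f(x)=\int\sigma(w\cdot x-b)\,d\mu(w,b),\tag{1}$$

where $\mu$ is a signed measure on $S^{d-1}\times[-\sqrt d,\sqrt d]$ of mass at most one. Mass always means total variation.

A *network of width $q$* is a polynomial of degree at most $k$ plus at most $q$ units $a\,\sigma(w\cdot x-b)$. Its parameters are unrestricted real numbers.

**One-query contract.** A $(K,q)$-system partitions $\Omega$ into at most $K$ convex cells $E_a$. On $E_a$ it predicts with a network of width $q_a$, subject to

$$\sum_a|E_a|\,q_a\le q,\qquad \sum_a q_a\le Kq.$$

The first constraint bounds expected serving cost, and the second bounds storage. Convex cells cover affine argmax gates, nearest-centroid gates, and axis-aligned or oblique trees with $K$ leaves. The gate and the experts may both depend on $f$. Define

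$$\mathcal E(K,q)=\sup_{f\in\mathcal B}\ \inf_{(K,q)\text{-systems }g}\|f-g\|^2.$$

Some restriction on the gate is necessary. An unrestricted gate could evaluate $f$ itself and select the nearest of $K$ constants.

**Multiple-query contract.** For arbitrary experts we count bits. A *decoder*, fixed before the target, assigns an affine score $\ell_u(x)$ to each nonempty binary string $u$. A *library* is a set of strings with distinct score functions and total length at most $N$.

On input $x$, the decoder receives the strings in decreasing order of score. From $x$ and the strings read so far, it either predicts or requests the next string. Its computation may be any measurable rule, but it must stop before requesting a string beyond the library. The serving cost is the expected number of bits read. Sorting the scores is free.

A string describes one expert and its router weights. The contract includes top-$s$ mixtures with softmax weights over the selected experts, threshold routing, and score-ordered cascades that stop according to the outputs seen.

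**Notation.** The constant $C$ depends only on $k$ and may change between occurrences. Put

$$\Phi(K,q)=K^{-(2k+2)/d}\,q^{-1-(2k+1)/d},\qquad \Gamma(y)=C\,(d\log 3y)^C.\tag{2}$$

## 3. A routing law and a separation from global forests

**Theorem 1 (One-query routing law).** *For all integers $d\ge2$ and $K,q\ge1$, with $L=\log(3Kq)$,*

$$\frac{\Phi(K,q)}{CL^C}\ \le\ \mathcal E(K,q)\ \le\ C\min\{d,L\}^C\,\Phi(K,q).\tag{3}$$

*The upper bound is attained with a uniform grid as the gate.*

Since

$$\Phi(K,q)=\Phi(1,qK^\gamma),\qquad \gamma=\frac{2k+2}{d+2k+1},\tag{4}$$

multiplying storage by $K$ is worth multiplying width by $K^\gamma$. Once $d\ge\log K$, routing improves worst-case MSE by at most a logarithmic power.

The upper bound has a geometric explanation. A typical cube of side $h=K^{-1/d}$ meets about a fraction $h$ of the units' hyperplanes. Those units have amplitude about $h^k$ there, and the others sum to a polynomial. Each expert thus faces the original problem at amplitude $h^{k+1}$.

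The converse must exclude cells that are thin, tilted, or fitted to the target. Counting the $Kq$ stored units gives only $\Phi(1,Kq)$, which is too small by a factor $K^{1-1/d}$. Our hard target instead superposes about $q^{1-1/d}$ ridge directions, each carrying a random profile of frequency about $(Kq)^{1/d}$. For large $K$, it has far fewer degrees of freedom than the library has parameters. Nevertheless, every set of volume $1/K$ sees at least about $q$ of them. This argument does not use the form of the experts.

**Corollary 2 (Other experts and gates).** *Fix a class of sets of VC dimension at most $v$ and a class of functions of pseudo-dimension at most $v$, where $v\ge1$. For every $K$, there is an $f\in\mathcal B$ with the following property. Any predictor with at most $K$ cells, each convex or in the first class, and with experts in the second class, has MSE at least $\Phi(K,v)/\Gamma(Kv)$.*

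Selecting $s$ experts creates many more combinations than selecting one, so counting cells no longer gives a useful bound. The exponents are nevertheless unchanged.

**Theorem 3 (Multiple queries obey the same law).** *For every decoder and all integers $1\le t\le N$, there is an $f\in\mathcal B$ such that every library with at most $N$ bits and serving cost at most $t$ gives a predictor $g$ with*

$$\|f-g\|^2\ \ge\ \frac{N^{-(2k+2)/d}\;t^{-1+1/d}}{\Gamma(N)}.\tag{5}$$

*Conversely, if $t\ge\Gamma(N)$, a decoder that reads one string attains MSE at most $\Gamma(N)\,N^{-(2k+2)/d}t^{-1+1/d}$ for every $f\in\mathcal B$.*

The rate in (5) is $\Phi(N/t,t)$. To prove it, we sample a small part of the library and use the sample as a one-query gate. On any simplex inside a cell of that gate, only about $t$ bits of experts ever outrank the sampled winner. Most inputs never read past that winner. Locally, the whole system therefore acts as one expert with about $t$ bits.

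A sum of separately routed models does better.

**Theorem 4 (A global forest improves the frontier).** *Let $N$ and $t$ be integers with $1\le t\le N^{1-1/d}$. For every $f\in\mathcal B$, there is a sum $g$ of at most $2t$ oblique trees, with networks in their leaves, such that*

$$\|f-g\|^2\le Cd^C\,N^{-(2k+2)/d}\;t^{-1}.\tag{6}$$

*Each tree has depth at most $2\log_2N$. The forest stores at most $2N$ leaves and $4N$ units, and it evaluates at most $4t$ units on average.*

Each tree handles a narrow range of directions and uses flat cells aligned with them. The errors of different trees are independent and centered. Taking $N=Kq$ and $t=\lfloor q^{1-1/d}\rfloor$ recovers the accuracy $\Phi(K,q)$ at smaller serving cost.

| System | Worst-case MSE for ReLU | Status |
|---|---|---|
| One network | $t^{-1-3/d}$ | Previously known |
| One-query router | $N^{-4/d}\,t^{-1+1/d}$ | Upper and lower bounds |
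| Affine router, any number of queries | $N^{-4/d}\,t^{-1+1/d}$ | Upper and lower bounds |
| Global forest, $t\le N^{1-1/d}$ | $N^{-4/d}\,t^{-1}$ | Upper bound |

*Table 1. Storage is $N$ and expected serving cost is $t\le N$. Powers of $d$ and $\log N$ are omitted. At this precision, the constructions have the same cost in units and in bits (Appendix A.7).*

These rates also determine the cost of a serving constraint in learning. Fix a noise model for $n$ observations with regression function $f\in\mathcal B$. Let $r_n$ be the minimax expected MSE, and let $r_n(K,q)$ be its value when the estimator must return a $(K,q)$-system.

**Corollary 5 (Learning under a serving budget).**

$$\max\{r_n,\mathcal E(K,q)\}\le r_n(K,q)\le2r_n+2\mathcal E(K,q).$$

Appendix A contains the proofs.

## 4. Relationship to approximation theory and routing methods

**Unrouted networks.** Maurey's sampling argument gives MSE of order $1/q$ (Barron, 1993), and Makovoz (1996) improves it by stratification. Siegel & Xu (2024) establish the sharp exponent $1+(2k+1)/d$ and the corresponding metric entropy. This is the $K=1$ exponent in Theorem 1. Lemma 6 rederives their upper rate to track its dependence on $d$, using the moment-preserving sampling of Bourgain & Lindenstrauss (1988). Lower bounds against classes of finite pseudo-dimension go back to Maiorov & Ratsaby (1999). Parhi & Nowak (2023) study the unconstrained statistical rate for ReLU variation spaces.

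**Mixtures of experts.** Clark et al. (2022) fit empirical laws in model size and expert count, and define an effective parameter count. Equation (4) gives such a count for $\mathcal B$. Baykal et al. (2022) show how sparse activation reduces serving cost for Lipschitz targets, and Wang & E (2025) give approximation guarantees for structured targets. He et al. (2026) study approximation and complexity under localized routing. Ghosh et al. (2026) give oracle inequalities for dense and sparse mixtures. Our bounds concern the best possible exchange of storage for computation on a class where that exchange is lossy.

Krajewski et al. (2024) observe gains from using more, smaller experts. Boix-Adserà & Rigollet (2025) prove an expressivity separation of this kind for particular high-dimensional targets. Theorem 3 is compatible with these findings, since it concerns worst-case exponents and permits polynomial factors in $d$.

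**Selection with limited queries.** Gaïffas & Lecué (2011) and Saad & Blanchard (2021) show that two experts suffice to compete with the best member of a fixed library at a fast statistical rate. Chauhan (2026) also fixes the library before fitting a gate. Here the library is optimized, and the obstruction remains with unlimited labels.

**Geometric and probabilistic tools.** For $k=0$, evaluating (1) is a weighted halfspace counting problem. Storage–query tradeoffs for exact range counting are classical (Chazelle, 1989; Matoušek, 1993), with lower bounds in the semigroup model. Theorem 4 follows their general strategy of combining partitions of the data and of the queries. Our lower bounds allow approximation and arbitrary arithmetic within an expert. The sampling step in Theorem 3 adapts Clarkson & Shor (1989) and shallow cuttings (Matoušek, 1992). The hard target is a turning-bands field (Matheron, 1973). The estimate we add is the bound on its covariance over all large sets.

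## 5. Implications and limitations

In fixed dimension, routing improves polynomially on one network at equal serving cost. At equal storage, a sum of trees improves polynomially on routing. Both gains fade as the dimension grows. This ordering agrees with the measurements of Chauhan (2026), but it does not explain them: that study uses a small frozen library and axis-aligned boosting.

The results are worst-case statements for uniform inputs and one target class. Targets with separate local regimes, or inputs near a low-dimensional set, can benefit more from routing. The omitted factors may dominate at practical sizes. Costs are expected operation or bit counts, and the upper bounds use experts of unequal width. The constructions start from a representation (1) and make no claim about gradient training.

Theorem 3 covers one router with scores affine in the input. It does not cover stacked routers, or normalization by the scores of unread experts. We do not prove that (6) is optimal among all forests. At $t\asymp N^{1-1/d}$ it reaches $\Phi(1,N)$, which by Corollary 2 no class of pseudo-dimension $N$ can improve beyond the omitted factors. Optimality at intermediate $t$ remains open.

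## Impact Statement

This work is theoretical. Its bounds can guide comparisons of storage and computation, but they do not predict latency or accuracy in a particular deployment.

## A. Proofs

### A.1. Elementary facts

**Slabs.** A unit vector $w$ has a coordinate of magnitude at least $d^{-1/2}$. Conditioning on the other coordinates of $X$ gives

$$\Pr(|w\cdot X-b|\le\eta)\le2\eta\sqrt d.\tag{7}$$

**Directions.** For every real $r\ge1$, the sphere can be partitioned into at most $r$ sets of diameter at most

$$16\sqrt d\,r^{-1/(d-1)}.\tag{8}$$

To see this, note that $(2d)^{1/(d-1)}\le4$. If $r<2d$, one set suffices. Otherwise put $m=\lfloor(r/2d)^{1/(d-1)}\rfloor\ge r^{1/(d-1)}/8$. Divide each face of $[-1,1]^d$ into $m^{d-1}$ cubes and project radially. This projection is 1-Lipschitz outside the unit ball.

**Sampling.** Let $\nu$ have mass $M>0$. Draw $r$ independent units from $|\nu|/M$ and give each the coefficient $\pm M/r$, according to the sign of $\nu$. Their sum is unbiased for $\int\sigma(w\cdot x-b)\,d\nu$, and its variance at $x$ is at most

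$$\frac Mr\int\sigma(w\cdot x-b)^2\,d|\nu|.\tag{9}$$

In particular, targets with finitely supported $\mu$ are dense in $\mathcal B$.

### A.2. Upper bound in Theorem 1

By density, assume that $\mu$ is finitely supported. Put $J=\binom{d+1+k}{k}\le(2d)^k$.

**Lemma 6 (One cell).** *Let $\nu$ be finitely supported, with mass $M$ and offsets $|b|\le\sqrt d/2$. For each integer $r\ge1$, a network of width at most $3Jr$ approximates the function represented by $\nu$ with MSE at most $Cd^CM^2r^{-1-(2k+1)/d}$.*

*Proof.* Partition the directions into at most $r^{1-1/d}$ sets using (8), and the offsets into $\lfloor r^{1/d}\rfloor$ equal intervals. This gives at most $r$ product sets. For each $x\in\Omega$, the values $w\cdot x-b$ within one product set differ by at most $\delta=10d\,r^{-1/d}$.

Separate signs and divide heavy pieces into equal parts. This writes $\nu$ as a signed sum of at most $3r$ positive measures $\nu_i$, each of mass at most $M/r$ and supported in one product set.

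Consider the nonnegative measures on the support of $\nu_i$ that share its moments of degree at most $k$ in $(w,b)$. They form a bounded polytope defined by $J$ linear equations, so each vertex has at most $J$ atoms. Choose a random vertex $\widehat\nu_i$ with mean $\nu_i$, independently over $i$.

Fix an atom $(w_i,b_i)$ of $\nu_i$. If $|w_i\cdot x-b_i|>\delta$, all preactivations in this piece have the same sign. The integrand is then zero or a polynomial of degree at most $k$ in $(w,b)$, so the replacement causes no error. Otherwise the error is at most $(M/r)(2\delta)^k$. The errors are independent and centered. By (7), the expected MSE is at most

$$3r\,(M/r)^2(2\delta)^{2k}\cdot2\delta\sqrt d.\qquad\square$$

Divide $\Omega$ into cubes $Q$ of side $h=1/\lfloor K^{1/d}\rfloor\le2K^{-1/d}$. Let $M_Q$ be the mass of the units whose hyperplanes meet the closure of $Q$. These units satisfy $|w\cdot x-b|\le h\sqrt d$ throughout $Q$. Thus (7) gives

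$$\sum_Q|Q|\,M_Q\le\overline M:=2dh.$$

The other units sum to a polynomial on $Q$, which the expert represents exactly.

Suppose $q\ge6J$. Put $r=\lfloor q/(6J)\rfloor$ and $r_Q=r\lceil M_Q/\overline M\rceil$. Rescaling $Q$ to $\Omega$ turns its crossing units into a measure of mass $h^kM_Q$ with offsets at most $\sqrt d/2$ in magnitude. When $M_Q>0$, Lemma 6 gives width at most $3Jr_Q$ and conditional MSE at most

$$Cd^Ch^{2k}M_Q\overline M\,r^{-1-(2k+1)/d}.$$

The average width is at most $6Jr\le q$. Since the cubes have equal volume, the total width is at most $Kq$. Averaging the error gives $Cd^C\Phi(K,q)$.

If $q<6J$, instead sample $\lfloor M_Q/\overline M\rfloor$ crossing units, dropping them all when this number is zero. The average width is at most one. In both cases the conditional MSE is at most $2M_Q\overline M(h\sqrt d)^{2k}$, by (9) or by the trivial bound. Since $q\le Cd^C$, this again gives $Cd^C\Phi(K,q)$.

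It remains to remove the dependence on $d$ when $d>L$. Then $\Phi(K,q)\ge e^{-(2k+2)}/q$. Use a single cell. For $u\ne0$,

$$\sigma(u)=u^k-(-1)^k\sigma(-u),$$

so after extracting a polynomial we may assume that all offsets are nonnegative. Each unit then has squared norm at most $\mathbb E|w\cdot X|^{2k}\le C$, by Hoeffding's inequality. Equation (9) gives MSE at most $C/q$. $\square$

### A.3. A target that is hard on every cell

Write $[g]_B$ for $g$ clipped to $[-B,B]$. Consider a family of pairs $(E,g)$, with $E\subseteq\Omega$ and $g:\Omega\to\mathbb R$ measurable. We say it has *complexity at most $v$* if the following holds for all $B>0$ and $0<\epsilon\le1/2$. There is a list of at most $\epsilon^{-v}$ pairs such that every member $(E,g)$ has a listed pair $(E',g')$ with

$$|E\triangle E'|\le\epsilon,\qquad\int_\Omega\big|[g]_B-[g']_B\big|\le\epsilon B.\tag{10}$$

**Proposition 7.** *Let $K,v\ge1$, and fix a family of complexity at most $v$. There is an $f\in\mathcal B$ such that every member with $|E|\ge1/K$ satisfies*

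$$\frac1{|E|}\int_E(f-g)^2\ge\frac{\Phi(K,v)}{\Gamma(Kv)}.$$

*Proof.* Let $D\ge4$, to be chosen in Step 4. Put

$$h=(2K)^{-1/d},\qquad R=\frac{\pi\sqrt d\,D^{1/d}}h,\qquad\rho(u)=\int_1^2\cos(ru)\,dr.$$

The function $\rho$ is 2-Lipschitz and satisfies $|\rho(u)|\le\min\{1,2/|u|\}$. Take a grid $\mathcal N$ that is a $1/(4RD)$-net of $[-1,1]^d$, and set

$$\Lambda=\log(4\,\#\mathcal N)\le Cd\log(dKD),\qquad A=\lceil100\Lambda D^{1-1/d}\rceil.$$

**Step 1: choosing directions.** We find unit vectors $\theta_1,\dots,\theta_A$ such that $\kappa(z)=A^{-1}\sum_j\rho(R\theta_j\cdot z)$ satisfies

$$\frac1{|E|^2}\int_E\int_E\kappa(x-y)^2\,dx\,dy\le\frac6D\quad\text{for every measurable }E\subseteq\Omega\text{ with }|E|\ge h^d.\tag{11}$$

For a uniform direction $\theta$, define

$$\bar\kappa(z)=\mathbb E\rho(R\theta\cdot z),\qquad V(z)=\mathbb E\rho(R\theta\cdot z)^2.$$

The function $\bar\kappa$ is the characteristic function of $Rr\theta$, with $r$ uniform on $[1,2]$. This vector has density at most $R^{-d}/\operatorname{area}(S^{d-1})$. The area is at least the volume of the unit ball, hence at least $(2/\sqrt d)^d$. Plancherel's identity gives

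$$\int_{\mathbb R^d}\bar\kappa^2\le(\pi\sqrt d/R)^d=h^d/D.\tag{12}$$

For a unit vector $e$ and $d\ge2$, we have $\Pr(|\theta\cdot e|\le s)\le s\sqrt d$. Therefore

$$V(z)\le\int_0^1\Pr\Big(|\theta\cdot z|\le\frac2{R\sqrt y}\Big)\,dy\le\frac{4\sqrt d}{R|z|}.$$

A ball of radius $h/2$ has volume at most $h^d$, so $\int_{|z|\le h/2}|z|^{-1}dz\le4h^{d-1}$. Outside this ball, $|z|^{-1}\le2/h$. For every $x$ and every $E$ with $|E|\ge h^d$, it follows that

$$\frac1{|E|}\int_EV(x-y)\,dy\le\frac{4\sqrt d}R\cdot\frac6h\le8D^{-1/d}.\tag{13}$$

Now draw the $\theta_j$ independently. By Bernstein's inequality and a union bound, with probability at least $1/2$,

$$|\kappa-\bar\kappa|\le\sqrt{2V\Lambda/A}+2\Lambda/A\quad\text{on }\mathcal N.$$

Fix such a draw. Both $V$ and $\kappa-\bar\kappa$ are $4R$-Lipschitz, so throughout $[-1,1]^d$,

$$(\kappa-\bar\kappa)^2\le3\Big[\frac{2\Lambda(V+1/D)}A+\frac{4\Lambda^2}{A^2}+\frac1{D^2}\Big].$$

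Evaluate this at $x-y$ and average over $y\in E$. By (13), $2-2/d\ge1$, and $D\ge4$, the result is at most $3(0.18+0.0004+0.25)/D\le2/D$. Combining this with (12) and $\kappa^2\le2\bar\kappa^2+2(\kappa-\bar\kappa)^2$ proves (11).

**Step 2: the target.** Let $F_1,\dots,F_A$ be independent centered stationary Gaussian processes on $\mathbb R$ with covariance $\rho$. Their spectrum lies in $[-2,2]$, so they have smooth paths and $\mathbb EF_j^{(i)}(u)^2\le4^i$. The field

$$G(x)=A^{-1/2}\sum_{j=1}^AF_j(R\theta_j\cdot x)$$

has variance one and covariance $\kappa(x-y)$.

Fix a smooth function $\chi$ that vanishes on $(-\infty,-1]$ and equals one on $[-1/2,\infty)$. Put $H_j(u)=\chi(u/\sqrt d)F_j(Ru)$. For $|u|\le\sqrt d/2$, Taylor's formula gives

$$F_j(Ru)=\frac1{k!}\int_{-\sqrt d}^{\sqrt d}H_j^{(k+1)}(b)\,\sigma(u-b)\,db.$$

Since $R\ge1$, Leibniz's rule gives $\mathbb E|H_j^{(k+1)}(b)|\le CR^{k+1}$. By Markov's inequality, with probability at least $3/4$,

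$$G/W\in\mathcal B,\qquad\text{where }W=C\sqrt{Ad}\,R^{k+1}\ge1.\tag{14}$$

On this event, $|G|\le B:=W(2\sqrt d)^k$ throughout $\Omega$.

**Step 3: one cell and one expert.** Fix $E'$ with $|E'|\ge h^d$ and a bounded function $g'$. Let $\|\cdot\|_{E'}$ be the $L^2$ norm for the uniform probability on $E'$. The covariance eigenvalues of $G$ in this space satisfy $\sum_i\lambda_i=1$ and, by (11), $\sum_i\lambda_i^2\le6/D$.

For $\xi\sim N(0,\lambda)$, $s>0$, and any constant $c$, we have $\mathbb Ee^{-s(\xi-c)^2}\le(1+2s\lambda)^{-1/2}$. Expanding in the eigenbasis yields

$$\mathbb Ee^{-s\|G-g'\|_{E'}^2}\le\prod_i(1+2s\lambda_i)^{-1/2}\le e^{-s+6s^2/D}.$$

Taking $s=D/24$ gives

$$\Pr\big(\|G-g'\|_{E'}^2\le1/2\big)\le e^{-D/96}.\tag{15}$$

**Step 4: all cells and experts.** Use the list in (10) with $\epsilon=1/(100KB^2)$. We have $\log(1/\epsilon)\le C\log(dKD)$. Hence $D=C_0v\log(dKv)$, with $C_0$ large enough depending only on $k$, ensures that $\epsilon^{-v}e^{-D/96}\le1/4$.

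There is therefore a realization of $G$ for which (14) holds and $\|G-[g']_B\|_{E'}^2>1/2$ for every listed pair with $|E'|\ge h^d$.

Let $(E,g)$ be a member with $|E|\ge1/K$. Its listed pair has $|E'|\ge0.99|E|\ge h^d$. Clipping cannot increase the error, so

$$\int_E(G-g)^2\ \ge\ \int_{E'}(G-[g']_B)^2-8B^2\epsilon\ \ge\ (0.495-0.08)|E|\ \ge\ |E|/4.$$

Take $f=G/W$. The conclusion follows from

$$W^2\le Cd^C\Lambda\,K^{(2k+2)/d}D^{1+(2k+1)/d}\le\frac{\Gamma(Kv)}{\Phi(K,v)}.\qquad\square$$

### A.4. Proof of Corollary 2 and the lower bound in Theorem 1

We use the following theorem of Haussler (1995). Under any probability measure, a $[0,1]$-valued class of pseudo-dimension $u$ has an $L^1$ cover of radius $\epsilon$ and size at most $e(u+1)(2e/\epsilon)^u$. For indicators, pseudo-dimension equals VC dimension.

Thus cells and experts from classes of dimension at most $v$ form a family of complexity at most $Cv$. An intersection of several sets can be covered by covering each set at proportionally smaller radius. In particular, intersections of at most $d+2$ sets from fixed classes of VC dimension at most $d+1$ contribute at most $Cd^3$ to the complexity. This includes simplices.

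Convex sets have infinite VC dimension. The next lemma reduces them to simplices.

**Lemma 8 (Random inner simplex).** *For a convex set $E\subseteq\Omega$ of positive volume, there is a random simplex $S$ in its closure with $|S|\ge d^{-2d}|E|$, such that a uniform point of $S$ has unconditional density at most $4/|E|$.*

*Proof.* Let $P$ be a simplex of maximum volume in the closure of $E$. Every point of $E$ has all barycentric coordinates at most one, since otherwise replacing a vertex would enlarge $P$. These inequalities define a translate of $-dP$. Hence $|P|\ge d^{-d}|E|$.

Draw $Y$ uniformly from $E$ and put $S=(1-1/d)Y+P/d$. Convexity gives the inclusion, and $|S|=d^{-d}|P|$. A uniform point of $S$ is $(1-1/d)Y+Y'/d$, with $Y'$ uniform on $P$. Given $Y'$, it is uniform on a set of volume $(1-1/d)^d|E|\ge|E|/4$. $\square$

**Corollary 2.** Pair every expert in the given class with every set in the given class and with every simplex. This family has complexity at most $C(v+d^3)$. Apply Proposition 7 with $2Kd^{2d}$ in place of $K$, and call the resulting lower bound $\tau$. Since $(d^{2d})^{1/d}=d^2$, we have $\tau\ge\Phi(K,v)/\Gamma(Kv)$.

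Cells of volume at least $1/(2K)$ cover at least half of $\Omega$. On each, the conditional MSE is at least $\tau/4$, directly or by Lemma 8. The total MSE is at least $\tau/8$. $\square$

**Pseudo-dimension of networks.** Warren's theorem (1968) implies that $m$ polynomials of degree at most $k+1$ in $p$ variables have at most $(Cm)^p$ sign patterns. A width-$q$ network has $p\le Cd^Cq$ parameters. On $m$ inputs, its preactivations have at most $(Cmq)^p$ sign patterns. Within each pattern, its outputs are polynomials of degree at most $k+1$ in the parameters. Shattering thus requires $2^m\le(Cmq)^{2p}$, so the pseudo-dimension is at most $Cp\log(2p)$.

**Theorem 1.** Put $d'=\min\{d,\lceil L\rceil\}\ge2$. In dimension $d'$, pair simplices with networks of width at most $8q$. This family has complexity at most $CL^Cq$. Apply Proposition 7 with $4K(d')^{2d'}$ in place of $K$. It gives a target $f$ and a lower bound

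$$\tau\ge\frac{K^{-(2k+2)/d'}q^{-1-(2k+1)/d'}}{CL^C}\ge\frac{\Phi(K,q)}{CL^C}.$$

For the last inequality, if $d'<d$ then the first numerator is at least $e^{-(2k+2)}/q$, while $\Phi(K,q)\le1/q$. As a function of the first $d'$ coordinates, $f$ belongs to $\mathcal B$ in dimension $d$.

Take any $(K,q)$-system and fix the other coordinates. On each resulting slice, cells remain convex and experts remain networks. At least half of the slices have average width at most $2q$.

On such a slice, experts wider than $8q$ cover volume at most $1/4$, as do cells smaller than $1/(4K)$. By Lemma 8, each remaining cell has conditional MSE at least $\tau/4$. The total MSE is at least $\tau/16$. $\square$

### A.5. Lower bound in Theorem 3

Put

$$m=\big\lceil256t\,\{(d+1)\log(N+1)+1\}\big\rceil.$$

Scores in a library tie only on a null set, which we ignore when running the decoder.

**The local family.** Consider any set $U$ of strings with distinct scores and total length at most $(d+1)m$. There are at most $4^{(d+1)m+1}$ such sets. Run the decoder on $U$ alone. Let $g_U(x)$ be its prediction and $\lambda_U(x)$ the smallest score it reads, with $\lambda_U=+\infty$ if it reads nothing. If it requests a string beyond $U$, put $g_U=0$ and $\lambda_U=-\infty$.

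Form the pairs

$$\big(\{x\in S:\lambda_U(x)>\ell(x)\},\ g_U\big),\tag{16}$$

where $S\subseteq\Omega$ is a simplex and $\ell$ is affine. For fixed $U$, the sets $\{\lambda_U>\ell\}$ have VC dimension at most $d+1$, the pseudo-dimension of the affine functions. The family (16) therefore has complexity at most $Cd^3t\log(3N)$.

Apply Proposition 7 with $K=8d^{2d}N/t$. It gives a target $f$, independent of the library, and a lower bound

$$\tau\ge\Phi(N/t,t)/\Gamma(N).$$

**Sampling the library.** Fix a library with at most $N$ bits, serving cost at most $t$, and predictor $g$. Mark each string $u$ independently with probability $\min\{1,\operatorname{length}(u)/(256t)\}$. Let $e(x)$ be the largest marked score. If nothing is marked, let $e$ be a constant below all scores on $\Omega$. Define

$$Z=\{x:\text{the decoder reads a marked string at }x\},\qquad U_x=\{u:\ell_u(x)>e(x)\}.$$

Some marking has all three of the following properties.

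1. At most $N/t$ strings are marked. By Markov's inequality, this fails with probability at most $1/256$.
2. $|Z|\le1/32$. The cost bound gives $\mathbb E|Z|\le1/256$, so this fails with probability at most $1/8$.
3. Every $U_x$, $x\in\Omega$, has total length at most $m$.

To check the third property, note that $U_x$ contains no marked string and has the form $\{u:\ell_u(x)>y\}$. As $(x,y)$ varies, these sets have VC dimension at most $d+1$. Sauer's lemma bounds their number by $(N+1)^{d+1}$. A fixed set of total length above $m$ avoids all marks with probability at most $\exp\{-m/(256t)\}$. The third property thus fails with probability at most $\exp(-1)$.

The three failure probabilities sum to less than one. Fix a marking with all three properties.

**The system on a simplex.** The marked scores divide $\Omega$ into at most $N/t$ convex cells, and $e$ is affine on the closure of each. Let $S$ be a simplex in one such closure. Let $U$ be the union of $U_x$ over its $d+1$ vertices, so $U$ has total length at most $(d+1)m$.

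If $\ell_u>e$ somewhere on $S$, then $\ell_u>e$ at a vertex, because their difference is affine. Hence $U_x\subseteq U$ for every $x\in S$.

At such an $x$, the full library and $U$ begin with the same ordered list, namely $U_x$. The next string in the full library, if there is one, is marked. Thus $x\notin Z$ exactly when the decoder stops within this common list, which happens exactly when $\lambda_U(x)>e(x)$. In that case $g(x)=g_U(x)$. Up to a null set, $(S\setminus Z,g_U)$ is therefore a member of (16).

**Averaging.** Choose a cell with probability equal to its volume, and then choose $S$ by Lemma 8. A uniform point of $S$ has density at most $4$ on $\Omega$. Consequently,

$$\mathbb E\frac{|S\cap Z|}{|S|}\le\frac18,$$

so $|S\cap Z|>|S|/2$ has probability at most $1/4$. The chosen cell has volume below $t/(4N)$ with probability at most $1/4$. With probability at least $1/2$, we therefore have $|S\setminus Z|\ge|S|/2\ge1/K$, and Proposition 7 applies. It follows that

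$$\|f-g\|^2\ \ge\ \frac14\,\mathbb E\Big[\frac1{|S|}\int_S(f-g)^2\Big]\ \ge\ \frac\tau{16}.$$

This proves (5). The converse is in Appendix A.7. $\square$

### A.6. Proof of Theorem 4

Partition the directions into at most $t$ sets using (8). Dividing heavy pieces into equal parts writes $\mu$ as a sum of at most $2t$ signed measures $\mu_j$, each of mass at most $1/t$. The directions of $\mu_j$ lie within $\delta=16\sqrt d\,t^{-1/(d-1)}$ of a unit vector $u_j$.

For each $j$, choose an orthonormal basis beginning with $u_j$. In this basis, the centered cube of side $\sqrt d$ contains $\Omega$. Divide its first axis into $m_1$ equal intervals and every other axis into $m_2$, where

$$m_1=\lfloor N^{1/d}\rfloor,\qquad m_2=\lfloor N^{1/d}t^{-1/(d-1)}\rfloor\ge1.$$

There are at most $N/t$ boxes. Binary search on the axes locates a box at depth at most $2\log_2N$. For a direction $w$ of $\mu_j$, the variation of $w\cdot x$ over a box is at most

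$$\frac{\sqrt d}{m_1}+\frac{\delta d}{m_2}\le\eta:=34d^{3/2}N^{-1/d}.$$

Let $M_Q$ be the mass of the units of $\mu_j$ whose hyperplanes meet the closed box $Q$. These units satisfy $|w\cdot x-b|\le\eta$ on $Q$. Put $\overline M=2\eta\sqrt d/t$. By (7), the mean of $M_Q$ for the box containing $X$ is at most $\overline M$. Applying (7) to the enclosing cube shows that the unweighted mean over boxes is also at most $\overline M$.

In leaf $Q$, represent the noncrossing units exactly by a polynomial and sample $\lceil M_Q/\overline M\rceil$ crossing units. Under either mean, a leaf has at most two units on average. This gives the storage and serving bounds.

Each tree is pointwise unbiased for the function represented by $\mu_j$. By (9), its variance at $x\in Q$ is at most $M_Q\overline M\eta^{2k}$. Sampling independently across trees gives

$$\mathbb E\|f-g\|^2\le2t\,\overline M^2\eta^{2k}=\frac{8d\,\eta^{2k+2}}t.$$

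Some realization therefore satisfies (6). $\square$

### A.7. Finite precision and proof of Corollary 5

In the grid and forest constructions, all parameters have magnitude at most $Cd^C$ in the original coordinates. Round them to accuracy $\zeta\le1$. Each unit changes by at most $Cd^C\sqrt\zeta$ in $L^2$, using (7) when $k=0$. Rounding a split changes decisions on a set of volume at most $Cd^C\zeta$. There are $O(N)$ units, leaves, and splits, and predictions are bounded by a polynomial in $d$ and $N$. Thus $C\log(dN)$ bits per parameter preserve the stated error bounds.

For the converse in Theorem 3, encode each grid cube and its expert as one string. A cube with center $c$ receives the affine score $c\cdot x-|c|^2/2$, which is largest on that cube. An expert of width $q_a$ takes at most $\beta(1+q_a)$ bits, where $\beta=Cd^C\log(3N)$. If $t\ge4\beta$, use the grid construction with

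$$K=\lfloor N/t\rfloor,\qquad q=\lfloor t/\beta\rfloor-1\ge t/(2\beta).$$

It meets both bit budgets and has MSE at most $\Gamma(N)\Phi(N/t,t)$. This completes Theorem 3.

For Corollary 5, restricting the estimator cannot reduce its minimax risk, and its error at $f$ is at least that of the best $(K,q)$-system. This gives the lower bound.

For the upper bound, project any unrestricted estimator onto the $L^2$ closure of the convex set $\mathcal B$. Projection does not increase its error. Approximate the projection by a $(K,q)$-system with MSE at most $\mathcal E(K,q)+\epsilon$, taking the first suitable member of a fixed countable dense set of systems. Apply $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, take the infimum over estimators, and let $\epsilon\downarrow0$. $\square$
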